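# On the Collapse of Optimal Reconstructions in the Rate-Distortion-Perception Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the test channel that achieves the rate-distortion-perception function (RDPF) of a source with a density on $\mathbb R^N$, under mean squared error and a direct Kullback–Leibler (KL), Jensen–Shannon (JS) or squared Hellinger perception constraint. We prove that it is unique. Its output law is a reweighted copy of the source plus a measure carried by a set of zero volume, and we speak of *collapse* when this second part is nonzero. For every bounded, continuous and positive density, collapse occurs at some point where perception costs rate if and only if $N\ge3$ (KL, JS) or $N\ge5$ (Hellinger). Under total variation it occurs at every such point, in every dimension. For long memoryless blocks with a bounded density, at any distortion where the Shannon lower bound is not tight, the probability of collapse tends to the largest value the perception constraint allows. Finally, for Gaussian sources, we show that the known jointly Gaussian bounds are strictly suboptimal, and that collapsed outputs discard every component below the water level.

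## I. Introduction

The RDPF of Blau and Michaeli [1] is the least rate at which a source can be reproduced with a given distortion while the law of the reproduction stays close to that of the source. With common randomness it is the operational limit of compression [2]. Its Lagrangian, a weighted sum of rate, distortion and divergence, is also the idealized objective of adversarially trained codecs [3], [4].

The known solutions for continuous sources suggest a simple picture of the optimal reconstruction. For a Gaussian source under reverse KL or Wasserstein-2 perception, it is a shrunken Gaussian [5], [6]. Serra, Stavrou and Kountouris [7] derived the corresponding formulas for the direct KL, squared Hellinger and geometric Jensen–Shannon (GJS) divergences by assuming joint Gaussianity. They noted that these are only upper bounds [7, Remark 2]. This leaves open what the true optimum looks like, for a Gaussian or any other continuous source.

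We show that above a critical dimension it can look very different. With positive probability, the optimal decoder outputs a conditional mean lying on a set that the source never visits. A form of mode collapse is therefore a property of the global optimum, independent of any model class or training procedure.

### A. Related Work

For finite alphabets, the optimal channel under an $f$-divergence constraint is characterized in [8]. For Gaussian sources under $\alpha$-divergences other than reverse KL, the recent tutorial [9] gives the jointly Gaussian upper bound. We know of no earlier description of the exact optimizer for continuous sources under the divergences considered here.

Without a perception constraint, Fix [10] and Rose [11] used analyticity to show that the optimal reproduction is singular unless the Shannon lower bound is tight. Under the smooth divergences studied here, the optimum always has an absolutely continuous part, and the question is whether any singular part survives.

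The dimensional mechanism is that of Bose–Einstein condensation in an ideal gas. It also appears in maximum-entropy spectral estimation, where singular parts are excluded in dimensions one and two but not beyond [12]–[14]. Singular parts on the contact set of a dual potential are familiar in entropy-transport problems [15]. Our main task is to prove that a singular part must occur although the potential is unknown.

### B. Our Approach and Contributions

We describe the optimizer by a nonnegative analytic potential $w$. The absolutely continuous part has likelihood ratio of order $w^{-\gamma}$ where $w$ is small, with $\gamma$ fixed by the divergence. We then show that the sublevel sets of $w$ are too thin for this part to hold all the probability.

- In Section III-A we characterize the optimal channel of every square-integrable source with a density (Theorem 1).
- In Section III-B we determine the critical dimension and bound the collapse probability through the classical rate-distortion function (Theorem 2). For total variation we compute that probability exactly (Theorem 3).
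- In Section III-C we find its limit for memoryless sources at every perception level (Theorem 4).
- In Section IV we show that the upper bounds of [7] are not tight (Proposition 2), and we locate the collapsed outputs of a Gaussian source (Theorem 5).

### C. Notation

The source $X\in\mathbb R^N$ is centered, has density $p$, and satisfies $D_{\max}=\mathbb E|X|^2<\infty$. We also write $p$ for its law. The reconstruction $Y$ has law $q$, and $\pi$ is the joint law. The Lebesgue decomposition of $q$ with respect to $p$ is
$$q=tp+q^\perp ,$$
and $m=q^\perp(\mathbb R^N)$ is the *collapse probability*. Logarithms are natural. The letter $c$ denotes positive constants that may change from line to line.

## II. Preliminaries on the RDPF and the Divergences

### A. RDPF

**Definition 1 (RDPF).** For a divergence $d$,
$$R(D,P)=\inf\{I(X;Y):\ \mathbb E|X-Y|^2\le D,\ d(p\|q)\le P\}.$$

Let $R(D)$ be the classical rate-distortion function. Redrawing $Y$ from the posterior of $X$ gives $q=p$, does not increase the rate, and at most doubles the distortion [1]. Hence $R(D)\le R(D,P)\le R(D/2)$. We work in the region where perception costs rate,
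$$\mathcal S=\{(D,P)\in(0,\infty)^2:\ R(D,P)>R(D)\},$$
which corresponds to Case III of [7].

### B. A Class of Divergence Functions

**Definition 2 (Admissible divergence).** A strictly convex $f\in C^1(0,\infty)$ is *admissible with index* $\gamma\ge1$ if $f(1)=0$, $f'(0+)=-\infty$, and for some $c_1,c_2>0$,
$$0<-f'(t)\le c_2t^{-1/\gamma}\quad(t>0),\qquad -f'(t)\ge c_1t^{-1/\gamma}\quad(t\ge1).$$
We set $d_f(p\|q)=\int f(t)\,dp$, $f(0)=f(0+)$ and $N_f=\lfloor2\gamma\rfloor$.

This is the usual $f$-divergence, normalized so that $f'(\infty)=0$. It is convex and weakly lower semicontinuous in $q$ [15]. The inverse $n$ of $-f'$ is a decreasing bijection of $(0,\infty)$, with
$$n(u)\le(c_2/u)^\gamma\quad(u>0),\qquad n(u)\ge(c_1/u)^\gamma\quad(u\le c_1).\tag{1}$$

| Divergence | $f(t)$ | $n(u)$ | $N_f$ |
|---|---|---|---|
| Direct KL, $D_{\rm KL}(p\Vert q)$ | $-\log t$ | $1/u$ | 2 |
| Twice JS | $t\log t-(1+t)\log(1+t)+\log4$ | $1/(e^u-1)$ | 2 |
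| Squared Hellinger, $1-\int\sqrt{pq}$ | $1-\sqrt t$ | $1/(4u^2)$ | 4 |
| Power divergence, $0<\alpha<1$ | $(1-t^\alpha)/\alpha$ | $u^{-1/(1-\alpha)}$ | $\lfloor 2/(1-\alpha)\rfloor$ |

Total variation (TV) is $d_f$ with $f(t)=(1-t)_+$. It is not admissible and is treated separately. In all cases Jensen's inequality gives $d_f\ge f(1-m)$. So for $0<P<f(0)$, every feasible channel satisfies
$$m\le1-f^{-1}(P).\tag{2}$$

**Lemma 1.** Let $d_f$ be admissible or TV. Then $R(D,P)$ is convex and the infimum is attained. Let $(-s,-\lambda)$ be a subgradient at $(D,P)\in\mathcal S$. Then $s,\lambda>0$, and every optimizer meets both constraints with equality and minimizes
$$L(\pi)=I(X;Y)+s\,\mathbb E|X-Y|^2+\lambda\, d_f(p\|q).$$
Moreover,
$$\frac{R(D)}{2D_{\max}}\le s\le\frac{2R(D/4)}{D},\qquad \lambda P\le sD.\tag{3}$$

*Proof:* See Appendix A.

We call $\theta=1/(2s)$ the *water level*.

## III. Optimal Reconstructions for General Sources

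### A. The Optimal Test Channel

For $\varphi\in L^1(p)$, define
$$w(y)=-\log\int e^{\varphi(x)-s|x-y|^2}p(dx),\qquad \kappa_y(dx)=e^{\varphi(x)+w(y)-s|x-y|^2}p(dx).\tag{4}$$

**Theorem 1 (Structure).** Let $f$ be admissible and $s,\lambda>0$. Then $L$ has a unique minimizer. For some $\varphi\in L^1(p)$, the function $w$ is real-analytic, nonnegative and not identically zero, and
$$\pi(dx,dy)=\kappa_y(dx)\,q(dy),\qquad q=n(w/\lambda)\,p+q^\perp ,\tag{5}$$
where $q^\perp$ is carried by the Lebesgue-null set $Z=\{w=0\}$. With $F(u)=\inf_{t>0}\{tu+f(t)\}$,
$$\min_\pi L=\max_{\varphi:\ w\ge0}\ \mathbb E\big[\varphi(X)+\lambda F(w(X)/\lambda)\big].\tag{6}$$

**Corollary 1.** Suppose that the minimizer has $q\ne p$, with distortion $D$ and divergence $P$. Then $(D,P)\in\mathcal S$ and
$$\Pr\{Y=\mathbb E[X|Y]\}=m.$$
Near each $y\in Z$, the set $Z$ lies in an analytic manifold of dimension $j(y)$, where $\int j\,dq^\perp\le2sD$.

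*Proof:* See Appendix B for both statements.

**Remark 1 (On Theorem 1).** For JS, (5) is the Bose–Einstein distribution with energy $w$ and temperature $\lambda$, and $q^\perp$ is the condensate. Collapse also constrains nearly optimal channels. By uniqueness and lower semicontinuity, feasible channels whose rates tend to $R(D,P)$ converge weakly to $\pi$. In the limit they put probability at least $m$ in every open neighborhood of $Z$.

### B. The Critical Dimension

For $0<D<D_{\max}$, define $\delta(D)=2D|R'_-(D)|$ from the left derivative of the classical function. This is the effective number of dimensions being coded. It equals $N$ when the Shannon lower bound is tight.

**Theorem 2 (Critical dimension).** Let $f$ be admissible.

(a) If $N\le N_f$ and $p$ is locally bounded away from zero on $\mathbb R^N$, then $m=0$ throughout $\mathcal S$.

(b) If $N>N_f$ and $p$ is bounded, then $\sup_{\mathcal S}m=1$.

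(c) If $p$ is bounded and $\delta(D)<N-N_f$, then $(D,P)\in\mathcal S$ for all $0<P<f(0)$, and
$$\liminf_{P\uparrow f(0)}m\ \ge\ 1-\frac{\delta(D)}{N-N_f}.$$

By convexity, $\delta(D)\le4[R(D/2)-R(D)]$. For large $N$, part (c) thus applies whenever halving the distortion costs less than about $0.36$ bit per dimension. For direct KL there is also an explicit bound at each $P$.

**Proposition 1.** Let $N\ge3$ and let $p\in W^{1,1}(\mathbb R^N)$ have Fisher information $J=\int|\nabla p|^2/p<\infty$. Under direct KL, at every $(D,P)\in\mathcal S$,
$$m\ge1-\frac{2sD+\sqrt{DJ/P}}{N-2}.$$

*Proof:* See Appendix C for both statements.

Under TV, the bound (2) is attained in every dimension.

**Theorem 3 (Total variation).** Under TV, at every $(D,P)\in\mathcal S$, every optimizer has $q=\mathbf 1_A\,p+q^\perp$ for a set $A$ with $p(A)=1-P$. The measure $q^\perp$ is Lebesgue-singular and has mass $P$.

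*Proof:* See Appendix D.

### C. Memoryless Sources

In high dimension the smooth divergences attain (2) as well, however strict the perception constraint is.

**Theorem 4 (Maximal collapse).** Let $X_1,\dots,X_N$ be i.i.d. with a bounded density $p_1$ and variance $\sigma^2$. Let $0<\Delta<\sigma^2$, and suppose that $p_1$ is not the convolution of $\mathcal N(0,\Delta)$ with a probability measure. Let $f$ be admissible and $0<P<f(0)$. Then $(N\Delta,P)\in\mathcal S$, and the collapse probability $m_N$ of its optimizer satisfies
$$\lim_{N\to\infty}m_N=1-f^{-1}(P).$$
The limit is $1-e^{-P}$ for direct KL and $1-(1-P)^2$ for squared Hellinger.

*Proof:* See Appendix E.

**Remark 2 (On Theorem 4).** The hypothesis says that the Shannon lower bound is not tight at $\Delta$. It holds at every $\Delta$ for compactly supported densities and for the Laplace density. Example 2 shows that it cannot be dropped.

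Time sharing between a perfectly realistic channel and a classical one is optimal up to $o(N)$ nats. This does not imply the theorem, because a slight smoothing removes the singular part at arbitrarily small cost. The theorem says that the exact optimizer is singular with this probability.

## IV. Optimal Reconstructions for Gaussian Sources

Let $X\sim\mathcal N(0,\Sigma)$, and without loss of generality let $\Sigma=\operatorname{diag}(\sigma_i^2)\succ0$. The GJS divergence of [7] can be written as
$$\tfrac14D_{\rm KL}(p\|q)+\tfrac14D_{\rm KL}(q\|p)+\log\int\sqrt{pq}.$$

**Proposition 2.** Let $N\ge1$ and $P>0$, and let $d$ be direct KL, squared Hellinger or GJS. No feasible jointly Gaussian pair with $I(X;Y)>R(D)$ is optimal.

*Proof:* See Appendix F.

Thus, for $P>0$, the jointly Gaussian bounds for these divergences are tight only when they reduce to $R(D)$. To describe the true optimizer, define
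$$V=\operatorname{span}\{e_i:\sigma_i^2>\theta\},\qquad Q(y)=\frac1{2\theta^2}\sum_i(\theta-\sigma_i^2)_+\,y_i^2.$$

**Theorem 5 (Collapse and reverse water-filling).** Let $f$ be admissible and consider the minimizer in Theorem 1.

(a) $Z$ is a compact subset of $V$. It has zero volume in $V$ if $\dim V\ge1$, and it is finite if $\dim V\le1$.

(b) We have $w\ge Q$, and so $m\ge1-\mathbb E\,n(Q(X)/\lambda)$, with $n(0)=\infty$. If $0<D<D_{\max}$ and more than $N_f$ eigenvalues lie strictly below the classical water level at $D$, then $m\to1$ as $P\uparrow f(0)$.

(c) Fix $0<P<f(0)$ and $\eta>0$. Take a sequence of Gaussian sources and points $(D,P)\in\mathcal S$ with $\theta\le1/\eta$ and $\max_i\sigma_i^2\le1/\eta$. If the number of eigenvalues in $[\eta,\theta-\eta]$ tends to infinity, then $m\to1-f^{-1}(P)$.

*Proof:* See Appendix G.

**Remark 3 (On Theorem 5).** The adaptive water level of [7] keeps every component in every output. The true optimizer instead sets all components below $\theta$ to zero with probability $m$. If only one eigenvalue exceeds $\theta$, these outputs come from a finite codebook.

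**Example 1.** Take $\Sigma=I$, $N\ge3$, direct KL and $s<1/2$. Then $V=\{0\}$, $Q(y)=s(1-2s)|y|^2$ and $\mathbb E|X|^{-2}=1/(N-2)$. If $m>0$, then $w(0)=0$, so $w(y)\le s|y|^2$ by Lemma 2 below. Hence
$$1-\frac{\lambda}{s(1-2s)(N-2)}\le\Pr\{Y=0\}\le\Big(1-\frac{\lambda}{s(N-2)}\Big)_+.$$
For $N=3$, $s=1/4$ and $\lambda=1/16$, the optimal output is exactly zero with probability between $1/2$ and $3/4$.

**Example 2.** Take $\Sigma=I$, $D=N\Delta$ with $0<\Delta<1$, and an admissible $f$ with $0<P<f(0)$. Put $a=f^{-1}(P)$ and $\Delta_c=1-(\sqrt5-2)a$. Appendix G shows that $m_N\to0$ if $\Delta<\Delta_c$, while $m_N\to1-a$ if $\Delta>\Delta_c$.

## Appendix A: Useful Results and Proof of Lemma 1

We use the following known facts.

**(F1)** [16], [17, Theorem 4.2]. Let $p,q$ have finite second moments and let $s>0$. A unique coupling of $p$ and $q$ minimizes $I(X;Y)+s\mathbb E|X-Y|^2$. Its density with respect to $p\otimes q$ is $e^{\varphi(x)+\psi(y)-s|x-y|^2}$, with $\varphi\in L^1(p)$ and $\psi\in L^1(q)$.

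**(F2)** Two positive measures are equal if their Laplace transforms are finite and equal on a set of positive Lebesgue measure. Indeed, both transforms are analytic in the interior of the convex hull of that set, so they agree there.

**(F3)** If $X-Y\sim\mathcal N(0,\theta I)$ is independent of $Y$, then $I(X;Y)=R(N\theta)$, by the Shannon lower bound.

**(F4)** [18]. A probability density proportional to $e^{-U}$, with $U\in C^2$ and $\nabla^2U\succ0$, has covariance at most $\mathbb E[(\nabla^2U)^{-1}]$.

*Proof of Lemma 1.* Rate, distortion and divergence are convex and weakly lower semicontinuous in $\pi$, and bounded distortion gives tightness. This proves convexity and attainment, also for $L$.

Mixing any channel with $p\otimes p$, with weight $a$ on the latter, gives $d_f\le f(a)$. Since $R(\cdot)$ is continuous on $(0,\infty)$,
$$R(D,P)\to R(D)\quad\text{as }P\uparrow f(0).\tag{7}$$
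On $\mathcal S$ this excludes $\lambda=0$, and $R(2D_{\max},P)=0$ excludes $s=0$.

The subgradient inequality gives $L\ge R(D,P)+sD+\lambda P$ for every channel. An optimizer therefore minimizes $L$ and meets both constraints with equality. The subgradient inequality at $(2D_{\max},P)$ and $(D/2,P)$ gives the bounds on $s$. Comparing the optimizer with its posterior resampling gives $\lambda P\le sD$. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

Let $\pi$ minimize $L$. It is optimal among couplings of $p$ and $q$, so it has the form (F1).

*Step 1: $t>0$ $p$-a.e.* Along $(1-\varepsilon)\pi+\varepsilon\,p\otimes p$, rate and distortion increase by at most $O(\varepsilon)$. The quotients $[f(t+\varepsilon(1-t))-f(t)]/\varepsilon$ are bounded above by $-f(t)\in L^1(p)$ and decrease as $\varepsilon\downarrow0$. Their limit is $-\infty$ where $t=0$. Minimality forces $p\{t=0\}=0$.

*Step 2: first variation.* Choose a $p$-null set $S$ carrying $q^\perp$. Put $v=-\lambda f'(t)$ off $S$ and $v=0$ on $S$. Then
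$$\int v\,dq\le c_2\lambda\int t^{1-1/\gamma}dp\le c_2\lambda.\tag{8}$$

Extend $L$ to finite measures $\rho$, with rate term $D_{\rm KL}(\rho\|p\otimes\rho_Y)$. For bounded $g$, the measure $(1+\varepsilon g)\pi$ has second marginal $(1+\varepsilon\mathbb E[g|Y])q$. Differentiation gives
$$\frac{d}{d\varepsilon}L((1+\varepsilon g)\pi)\Big|_{\varepsilon=0}=\int g\,[\varphi(x)+\psi(y)-v(y)]\,d\pi.\tag{9}$$
In the divergence term, the difference quotients are dominated by $c(1+t)$.

Take $g=G-\mathbb E[G|X]$ with $G$ bounded. The first marginal is preserved, so (9) vanishes. As $G$ is arbitrary, $(\psi-v)(Y)$ is a.s. a function of $X$. Since $\pi$ is equivalent to $p\otimes q$, it is constant. Shift $\varphi$ and $\psi$ so that $\psi=v$. The second marginal of $\pi$ is $q$, so $w=v$ $q$-a.e. This gives (5), with $w>0$ $p$-a.e. and $w=0$ $q^\perp$-a.e.

*Step 3: $w\ge0$ everywhere.* Fix $y_0$. Let $h=\min\{e^{\varphi-s|x-y_0|^2},M\}/A_M$, with $A_M$ chosen so that $\int h\,dp=1$. The law
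$$(1-\varepsilon h(x))\pi+\varepsilon\,(hp)\otimes\delta_{y_0}$$
has first marginal $p$. The rate term is subadditive by the log-sum inequality, and the atom does not enter $d_f$. Minimality and (9) give
$$0\le\int h\,(\log h+s|x-y_0|^2-\varphi)\,dp\le-\log A_M.$$
Letting $M\to\infty$ yields $w(y_0)\ge0$. Thus $e^{s|y|^2-w(y)}$ is an everywhere finite Laplace transform. Hence $e^{-w}$ is entire, $w$ is real-analytic, and $Z$ is null.

*Step 4: duality and uniqueness.* Take any $\varphi\in L^1(p)$ with $w\ge0$, and any channel $\pi'$ with finite $L$ and posteriors $\pi'_y$. By (4), for $q'$-a.e. $y$,
$$D_{\rm KL}(\pi'_y\|p)+s\int|x-y|^2d\pi'_y=D_{\rm KL}(\pi'_y\|\kappa_y)+w(y)+\int\varphi\,d\pi'_y.\tag{10}$$
Integrate against $q'$ and use $t'w+\lambda f(t')\ge\lambda F(w/\lambda)$. This bounds $L(\pi')$ below by the expression in (6). Equality holds for the pair $(\pi,\varphi)$ found above, which proves (6).

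Any other minimizer must then have posteriors $\kappa_y$. Its first marginal is $p$, so
$$\int e^{w(y)-s|x-y|^2}q'(dy)=e^{-\varphi(x)}\quad p\text{-a.e.}\tag{11}$$
By (F2), $q'=q$. ∎

Let $C(y)$ be the covariance of $\kappa_y$, and note that $\int\operatorname{tr}C\,dq\le D$.

**Lemma 2.** We have
$$\nabla w(y)=2s\big(y-\mathbb E_{\kappa_y}X\big),\qquad\nabla^2w=2s(I-2sC),\qquad|\nabla w|^2\le4sw.$$
In particular, $\sqrt w$ is $\sqrt s$-Lipschitz. Where $w\le4$, the third derivative of $w$ has norm at most $cs^{3/2}$, with $c$ absolute.

*Proof.* The identities follow by differentiating (4). Since $\nabla^2w\preceq2sI$,
$$0\le w\big(y-\nabla w/(2s)\big)\le w-|\nabla w|^2/(4s).$$
For a real unit vector $u$ and $\zeta\in\mathbb C$, (4) and $w\ge0$ give $|e^{-w}(y+\zeta u)|\le e^{s|\zeta|^2}$. Cauchy's estimate bounds the $j$th directional derivative of $e^{-w}$ by $e\,j!\,s^{j/2}$. The chain rule and polarization finish the proof. ∎

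*Proof of Corollary 1.* A constant $w$ would give $q=p$. So $w$ is nonconstant and $\nabla w\ne0$ a.e., while $\nabla w=0$ on $Z$. By Lemma 2, $\Pr\{Y=\mathbb E[X|Y]\}=m<1$.

Replacing $Y$ by $\mathbb E[X|Y]$ therefore lowers the distortion without raising the rate. Also $I(X;Y)>0$, because $\kappa_y$ depends on $y$. Since $R(\cdot)$ is strictly decreasing where it is positive, $R(D,P)=I(X;Y)>R(D)$.

Finally, put $j(y)=\dim\ker\nabla^2w(y)\le2s\operatorname{tr}C(y)$. Apply the implicit function theorem to the components of $\nabla w$ along the range of $\nabla^2w(y)$. ∎

The same proof recovers the classical dichotomy of [10], [11].

**Lemma 3.** For $\lambda=0$ the minimizer is unique and equals $\kappa_y(dx)q(dy)$, with $w\ge0$ analytic, $q(Z)=1$ and $\min L=\mathbb E\varphi(X)$. It satisfies $Y=\mathbb E[X|Y]$ and $\mathbb E|X-Y|^2\le N\theta$. Either $Z$ is null, or $X-Y\sim\mathcal N(0,\theta I)$ is independent of $Y$.

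*Proof.* Repeat Steps 2–4 with $v=0$. On $Z$ we have $\nabla w=0$ and $\nabla^2w\succeq0$, so Lemma 2 gives the second sentence. If $w\equiv0$, then $e^\varphi p$ is constant by (F2), and $\kappa_y=\mathcal N(y,\theta I)$. ∎

## Appendix C: Proof of Theorem 2 and Proposition 1

**Lemma 4.** Let $0<D<D_{\max}$, and suppose that $\mathcal N(0,(D/N)I)$ is not a convolution factor of $p$. This holds if $\delta(D)<N$. Then $(D,P)\in\mathcal S$ for all $0<P<f(0)$. As $P\uparrow f(0)$, we have $\lambda\to0$, and all limit points of $s$ lie in $[\,|R'_+(D)|,|R'_-(D)|\,]\subset(0,\infty)$.

*Proof.* Such a factor makes the Shannon lower bound tight on $(0,D]$, which gives $\delta(D)=N$.

If $R(D,P)=R(D)$ with $P<f(0)$, a classical optimizer has a nonsingular output. Lemma 3 then produces the excluded factor. The claim on $s$ follows from (7) and convexity in $D$.

If $f(0)=\infty$, then $\lambda\to0$ by (3). Suppose $f(0)<\infty$. By (8) and the Lipschitz bound,
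$$(\mathbb Ew(X))^{1/2}\le\sqrt{c_2\lambda}+\sqrt{sD}.$$
If $\lambda$ stayed bounded below along a sequence, then $w(X)/\lambda\le u_0$ with probability at least $1/2$, for a fixed $u_0$. This would give $P\le\frac12f(0)+\frac12f(n(u_0))$, contradicting $P\uparrow f(0)$. ∎

*Part (a).* If $w(y_0)=0$, then $w(y)\le s|y-y_0|^2$. By (1), $tp\ge c|y-y_0|^{-2\gamma}$ near $y_0$. This is not integrable for $N\le2\gamma$, so $Z$ is empty.

*Parts (b) and (c).* Keep $s$ in a compact subset of $(0,\infty)$. Fix $\rho>0$ and $\eta\in(0,1)$, and let
$$A=\{y:\ w(y)\le1,\ |y|\le\rho,\ 2s\operatorname{tr}C(y)\le(1-\eta)(N-N_f)\}.$$
We claim that $\int_Aw^{-\gamma}dy\le c$, uniformly in $\lambda$ and $s$.

Put $k=N_f+1>2\gamma$. At $y_0\in A$, the $k$th smallest eigenvalue of $2sC(y_0)$ is at most $1-\eta$. So $\nabla^2w(y_0)\succeq2s\eta I$ on a $k$-dimensional subspace $U$. By Lemma 2, $\nabla^2w\succeq s\eta I$ on $U$ throughout the closed ball of radius $r=c\eta/\sqrt s$ about $y_0$.

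Intersect this ball with a translate of $U$, and let $y_*$ minimize $w$ on the section. Strong convexity and $w\ge0$ give $w(y)\ge\frac{s\eta}2|y-y_*|^2$ there. Since $k>2\gamma$, the integral of $w^{-\gamma}$ over the section is uniformly bounded, and so is its integral over the ball. At most $(1+2\rho/r)^N$ such balls cover $A$. This proves the claim.

Now use (1) on $A$, monotonicity of $n$ on $\{w>1\}$, and Markov's inequality for the other two conditions:
$$1-m\le c\|p\|_\infty\lambda^\gamma+n(1/\lambda)+\frac{2(D+D_{\max})}{\rho^2}+\frac{2sD}{(1-\eta)(N-N_f)}.\tag{12}$$

For (c), apply Lemma 4, and then let $\rho\to\infty$ and $\eta\to0$.

For (b), fix $s$ and let $\lambda\to0$. Comparison with $p\otimes p$ shows that $D\le2D_{\max}$, so (12) gives
$$\liminf_{\lambda\to0}m\ge1-\frac{4sD_{\max}}{N-N_f}.$$
Here $s$ can be arbitrarily small, and minimizers with $m>0$ lie in $\mathcal S$ by Corollary 1. ∎

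*Proof of Proposition 1.* Put $w_\varepsilon=w+\varepsilon$ and $\mu_\varepsilon=\lambda\int p/w_\varepsilon$, so that $\mu_\varepsilon\uparrow1-m$. Let $0\le\chi\le1$ be smooth with compact support. Since $q\ge\lambda p/w_\varepsilon$ and $2sN-\operatorname{tr}\nabla^2w=4s^2\operatorname{tr}C\ge0$,
$$2sN\lambda\int\frac{\chi p}{w_\varepsilon}-4s^2D\le\lambda\int\frac{\chi p\operatorname{tr}\nabla^2w}{w_\varepsilon}=\lambda\int\frac{\chi p|\nabla w|^2}{w_\varepsilon^2}-\lambda\int\frac{\nabla(\chi p)\cdot\nabla w}{w_\varepsilon}.$$
The field $\nabla w/w_\varepsilon$ is bounded, so we may let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. Lemma 2 and Cauchy–Schwarz give
$$2sN\mu_\varepsilon\le4s^2D+4s\mu_\varepsilon+\sqrt{4s\lambda J\mu_\varepsilon}.$$
Divide by $2s$, use $\mu_\varepsilon\le1$ and (3), and let $\varepsilon\to0$. ∎

## Appendix D: Proof of Theorem 3

An optimizer has the form (F1), with $\psi=w$ $q$-a.e. Let $S$ be a $p$-null set carrying $q^\perp$. For $\eta>0$, let $E$ be one of
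$$S,\qquad\{t>1+\eta\}\setminus S,\qquad\{0<t<1-\eta\}\setminus S,$$
and suppose $q(E)>0$. For bounded $G$, take $g=\mathbf 1_E(Y)\,(G-\mathbb E[G|X,\,Y\in E])$.

The perturbation $(1+\varepsilon g)\pi$ preserves the first marginal, the mass $q(E)$, and $q$ outside $E$. For small $|\varepsilon|$ it therefore preserves $\int(1-t)_+dp$. As in Step 2 of Appendix B, $w$ is $q$-a.e. constant on $E$.

Suppose that $q|_E$ is not Lebesgue-singular. Then $w$ is constant on a set of positive volume, and (F2) shows that $e^\varphi p$ is constant. Hence $\kappa_y=\mathcal N(y,\theta I)$, and (F3) gives $R(D,P)=R(D)$, a contradiction.

So $q^\perp$ is Lebesgue-singular and $t\in\{0,1\}$ $p$-a.e. It follows that $P=p\{t=0\}=m$. ∎

## Appendix E: Proof of Theorem 4

The classical single-letter potential may have degenerate zeros, so the Hessian argument of Appendix C does not suffice. We use a sublevel estimate that is stable under perturbation. Its proof is an auxiliary-polynomial argument in the spirit of [19], [20].

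**Lemma 5.** Let $H$ be the space of bounded holomorphic functions on $\{z\in\mathbb C^K:\max_i|z_i|<r\}$, with the supremum norm. Let $G_i^\infty=u_iz_i^d$, where $d\ge1$ and $u_i,1/u_i\in H$. There are $\eta,c>0$ such that every $G\in H^K$ with $\max_i\|G_i-G_i^\infty\|\le\eta$ satisfies
$$\operatorname{vol}\{z\in(-r,r)^K:\ |G(z)|\le\tau\}\le c\,\tau^{K/(4d)}\qquad(\tau>0).$$

*Proof.* Let $\mathcal P_d$ be the space of polynomials of degree less than $d$ in each variable. Consider the map
$$\mathcal P_d\times H^K\to H,\qquad(h_0,\dots,h_K)\mapsto h_0+\sum_iG_ih_i.$$
For $G=G^\infty$ it has a bounded linear right inverse, given by successive division by $z_1^d,\dots,z_K^d$. By a Neumann series, it has a uniformly bounded linear right inverse for all $G$ close to $G^\infty$. Iterating $K$ times gives
$$h=\sum_{|\alpha|<K}h_\alpha G^\alpha+\sum_{|\alpha|=K}h_\alpha G^\alpha.$$
Here each $h_\alpha$ is linear in $h$, $\|h_\alpha\|\le c\|h\|$, and $h_\alpha\in\mathcal P_d$ for $|\alpha|<K$.

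Requiring $h_\alpha=0$ for all $|\alpha|<K$ imposes $d^K\binom{2K-1}{K}<(4d)^K$ linear conditions. So some $h\in\mathcal P_{4d}$, with largest coefficient of modulus one, satisfies $|h|\le c|G|^K$.

For a one-variable polynomial $g$ of degree less than $4d$ and largest coefficient modulus $b>0$, factorization and Hölder's inequality give
$$\int_{-r}^r|g|^{-1/(4d)}\le c\,b^{-1/(4d)}.$$
Applying this one variable at a time yields $\int_{(-r,r)^K}|h|^{-1/(4d)}\le c$. Markov's inequality finishes the proof. ∎

We turn to the theorem. Lemma 4 gives $(N\Delta,P)\in\mathcal S$. The classical rate-distortion function is additive, so (3) keeps $s_N$ in a compact subset of $(0,\infty)$ and gives $\lambda_N=O(N)$.

Put $a=f^{-1}(P)$ and $T=N^{2\gamma}$, and split the optimal output law into three pieces:
$$q=\underbrace{\min(t,T)\,p}_{q^0}+\underbrace{(t-T)_+\,p}_{q^1}+q^\perp .$$
Pass to a subsequence along which $s_N\to s$ and the three masses tend to $a',b',m'$. It suffices to prove that $a'=a$ and $b'=0$. By (5),
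$$w\le\varepsilon_N:=c_2\lambda_NN^{-2}\to0\qquad q^1\text{-a.e.}\tag{13}$$

*Step 1: $a'=a$.* Convexity gives $f(t)\ge f(\min(t,T))-|f'(T)|\,t$. Integrating and using Jensen's inequality, we get $P\ge f(a')$. Thus $a'\ge a$.

Let $g_\infty$ be the single-letter minimum of $I(X_1;Y_1)+s\mathbb E(X_1-Y_1)^2$. Let $g_0$ be the minimum under the extra constraint $Y_1\sim p_1$. Both are attained. By Lemma 3, the unconstrained minimizer has $\operatorname{Var}Y_1<\sigma^2$, so $g_0>g_\infty$.

Mix the $N$-fold products of the two minimizers, with weight $a$ on the constrained one. The mixture has $d_f\le f(a)=P$. Comparing values of $L$ gives
$$I(X;Y)+s_N\mathbb E|X-Y|^2\le N[ag_0+(1-a)g_\infty]+o(N).\tag{14}$$

The left side is the integral against $q$ of the nonnegative cost
$$D_{\rm KL}(\kappa_y\|p)+s_N\int|x-y|^2d\kappa_y .$$
Take a piece of positive limiting mass, normalize it to $\tilde q$, and let $\tilde\pi=\kappa_y(dx)\tilde q(dy)$. Let $\bar\pi$ be the average over $i$ of the laws of $(X_i,Y_i)$ under $\tilde\pi$.

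The first marginal of $\tilde\pi$ is at most $cp$. By superadditivity and convexity of relative entropy, the first marginal of $\bar\pi$ tends to $p_1$. For the piece $q^0$ we have $D_{\rm KL}(\tilde q\|p)=O(\log N)$, so its second marginal also tends to $p_1$. The same properties give
$$\frac1N\int D_{\rm KL}(\kappa_y\|p)\,d\tilde q\ge D_{\rm KL}(\bar\pi\|p_1\otimes\bar\pi_Y).$$
Second moments are bounded, so $\bar\pi$ converges weakly along a subsequence. By lower semicontinuity, the left side of (14) is at least $N[a'g_0+(1-a')g_\infty]-o(N)$.

Hence $a'=a$, and all these lower bounds are asymptotic equalities. Pieces of vanishing mass cost $o(N)$. For $q^0$, the law $\bar\pi$ tends to the minimizer for $g_0$. For any other piece of positive limiting mass, it tends to the minimizer for $g_\infty$. In each case the per-letter cost and distortion converge too.

*Step 2: the classical potential has isolated zeros.* Let $\varphi_\infty,w_\infty,\kappa^\infty$ be given by Lemma 3 for $g_\infty$. That minimizer has distortion at most $\theta=1/(2s)$.

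By (F1), the minimizer for $g_0$ is symmetric and has the form $e^{-s(x-y)^2}\nu(dx)\nu(dy)$. The function $(1-2su^2)e^{-su^2}$ has a nonnegative Fourier transform. Truncating $\nu$ to finite measures and using dominated convergence gives $\mathbb E[1-2s(X_1-Y_1)^2]\ge0$. So this minimizer also has distortion at most $\theta$.

By Step 1, $\Delta\le\theta$. If $w_\infty\equiv0$, then $p_1$ has the factor $\mathcal N(0,\theta)$, and hence the excluded factor $\mathcal N(0,\Delta)$. The analytic function $w_\infty$ therefore has isolated zeros.

Choose an atom $y_*$ of the classical output law, of weight $\beta>0$. Let $d$ be the order of the zero of $w_\infty'$ at $y_*$, and fix an integer $K\ge8d(\gamma+1)$. Put $W_\infty(z)=\sum_{i=1}^Kw_\infty(z_i)$. For small $r$, the map $G^\infty=\nabla e^{-W_\infty}$ has the form required by Lemma 5 on the polydisc of radius $r$ about $(y_*,\dots,y_*)$. Let $\Gamma=(y_*-r,y_*+r)^K$.

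*Step 3: slices of $w$ approach $W_\infty$.* Suppose $b'>0$, and let $\tilde q$ be the normalization of $q^1$. Integrate (10) against $\tilde q$, using the potential $\sum_i\varphi_\infty(x_i)$ and the posteriors $\kappa_y$. By Step 1, the left side is $Ng_\infty+o(N)$. So is the last term on the right, by the $L^1$ law of large numbers and the bound $\tilde\pi_X\le cp$. Therefore
$$\int\Big[D_{\rm KL}\big(\kappa_y\,\big\|\,\textstyle\bigotimes_i\kappa^\infty_{y_i}\big)+\sum_iw_\infty(y_i)\Big]d\tilde q=o(N).\tag{15}$$

Draw $y\sim\tilde q$ and, independently, a uniform set $B$ of $K$ coordinates. Let $\kappa_{y,B}$ be the marginal of $\kappa_y$ on $B$. By (15) and superadditivity over disjoint blocks,
$$D_{\rm KL}\big(\kappa_{y,B}\,\big\|\,\textstyle\bigotimes_{i\in B}\kappa^\infty_{y_i}\big)+W_\infty(y_B)\to0\quad\text{in probability}.\tag{16}$$
By Step 1, the expected fraction of coordinates within $r$ of $y_*$ is at least $\beta-o(1)$. Jensen's inequality gives $\Pr\{y_B\in\Gamma\}\ge\beta^K-o(1)$.

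The slice $W(z)=w(z,y_{B^c})$ satisfies, also for complex $z$,
$$e^{-W(z)}=e^{-w(y)}\int h_z\,d\kappa_{y,B},\qquad h_z(x)=e^{s_N(|y_B|^2-z\cdot z+2x\cdot(z-y_B))}.$$
The analogous identity holds for $W_\infty$, with $s$ and the product posterior.

Let $y_B\in\Gamma$. For real $z$, the identity, (13) and $W\ge0$ bound every exponential moment of $\kappa_{y,B}$, uniformly in $N$ and $y$. The product posterior obeys similar bounds. By Pinsker's and the Cauchy–Schwarz inequalities, (13) and (16) imply that $e^{-W}\to e^{-W_\infty}$ locally uniformly on $\mathbb C^K$, in probability on this event. The gradients converge by Cauchy's estimate.

Call a slice *good* if $G=\nabla e^{-W}$ satisfies the hypothesis of Lemma 5. Define
$$A_B=\{y:\ y_B\in\Gamma,\ w(y)\le\varepsilon_N,\ \text{the slice at }y_{B^c}\text{ is good}\}.$$
We have shown that
$$\liminf_N\ \mathbb E_B\,q^1(A_B)\ge b'\beta^K>0.\tag{17}$$

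*Step 4: good slices cannot hold this mass.* Lemma 2 gives $|G|^2\le4s_NW$ at real points. On a good slice, Lemma 5 therefore yields
$$\operatorname{vol}(\Gamma\cap\{W\le\varepsilon\})\le c\,\varepsilon^{\gamma+1}\qquad(\varepsilon\le1).$$
Sum over dyadic values of $W$, and use (1) and the boundedness of $p_1$:
$$\int_{\Gamma\cap\{W\le\varepsilon_N\}}n(W/\lambda_N)\,dp_1^{\otimes K}\le c\,\lambda_N^\gamma\,\varepsilon_N.\tag{18}$$

It remains to control $\lambda_N^\gamma$. Let $M(y_{B^c})=\int n(W/\lambda_N)\,dp_1^{\otimes K}$. If the domain in (18) is nonempty, the Lipschitz bound on $\sqrt W$ gives $W\le\Lambda$ on a fixed ball of $p_1^{\otimes K}$-probability at least $1/2$, with $\Lambda$ independent of $N$. Thus $M\ge\frac12n(\Lambda/\lambda_N)$, and (1) gives $\lambda_N^\gamma\le c(1+M)$.

Since $\mathbb EM(X_{B^c})=\int t\,dp\le1$, integrating (18) over the other coordinates gives $q^1(A_B)\le c\,\varepsilon_N\to0$, uniformly in $B$. This contradicts (17). Hence $b'=0$ and $m'=1-a$. ∎

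## Appendix F: Proof of Proposition 2

Let $\pi$ be jointly Gaussian and feasible, with $R(D)<I(X;Y)<\infty$. If $q$ is degenerate, the divergence must be Hellinger with $P\ge1$. The perception constraint is then vacuous, and $\pi$ is not optimal. So assume that $q$ is nondegenerate, and let $\ell=\log(q/p)$.

For bounded $g$ with $\mathbb E[g|X]=0$, the derivatives of rate, distortion and divergence along $(1+\varepsilon g)\pi$ are $\int gh_j\,d\pi$, where
$$h_1=\log\frac{d\pi}{d(p\otimes q)},\qquad h_2=|x-y|^2,\qquad h_3=U(\ell(y)).$$
For direct KL, Hellinger and GJS, respectively,
$$U(\ell)=-e^{-\ell},\qquad U(\ell)=-\tfrac12e^{-\ell/2},\qquad U(\ell)=\frac{\ell-e^{-\ell}}4+\frac{e^{-\ell/2}}{2\int\sqrt{pq}}.$$

Keep the first functional and those whose constraints hold with equality. If they are linearly independent, some $g$ makes all of them negative, and $\pi$ is not optimal. Otherwise a nontrivial combination $\sum_jb_jh_j$ of them depends on $x$ alone. We rule this out.

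If $b_3\ne0$, the divergence equals $P>0$, so $\ell$ is a nonconstant polynomial. Then $U\circ\ell$ would be a polynomial, which is impossible for a transcendental entire $U$.

Hence $b_3=0$, and necessarily $b_1\ne0$. Thus $h_1=\varphi(x)-s|x-y|^2$ with $s=b_2/b_1$. Positive rate excludes $s=0$, so the distortion equals $D$. Normalization of the posteriors gives
$$\int e^{\varphi(x)-s|x|^2+2sx\cdot y}\,p(dx)=e^{s|y|^2}.$$
Log-convexity forces $s>0$, and (F2) makes $e^\varphi p$ constant. Then (F3) gives $I(X;Y)=R(D)$, a contradiction. ∎

## Appendix G: Proof of Theorem 5 and Example 2

*Location of $Z$, and part (b).* We apply (F4) to the posteriors, as Chewi and Pooladian do for entropic transport [21]. By (11), $\kappa_y$ has density proportional to $p(x)e^{2sx\cdot y-\Phi(x)}$, where
$$\Phi(x)=\log\int e^{w(z)-s|z|^2+2sx\cdot z}q(dz).$$
This convex function is finite a.e., hence everywhere. Its Hessian is positive definite because $q$ is not carried by a hyperplane. By (F4), $C(y)\prec\Sigma$, and so
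$$\partial_i^2w>(\theta-\sigma_i^2)/\theta^2.$$

By uniqueness, $q$ is invariant under sign changes of the coordinates, so $w$ is even in each coordinate. Set to zero, one at a time, the coordinates with $\sigma_i^2\le\theta$. This gives $w(y)\ge w(\mathrm{proj}_Vy)+Q(y)$, strictly when $y\notin V$. Hence $w\ge Q$ and $Z\subset V$.

Under the last hypothesis of (b), $\delta(D)<N$. By Lemma 4, $\lambda\to0$ and $\theta$ tends to the classical water level. More than $2\gamma$ coefficients of $Q$ then stay bounded below, so $1-m\le(c_2\lambda)^\gamma\,\mathbb EQ(X)^{-\gamma}\to0$.

*Compactness, and part (a).* Let $0\ne y\in Z$, and put $g=\Sigma^{-1}y$ and $\hat g=g/|g|$. Under $\kappa_y$, the vector $X-y$ has mean zero and covariance at most $\theta I$. By Cantelli's and Markov's inequalities, it lies in
$$E=\{u:\ |u|\le\rho,\ \hat g\cdot u\ge-1/4\}$$
with probability at least $(1+16\theta)^{-1}-N\theta/\rho^2$. Fix $\rho$ so that this is positive.

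For $|z|\le1$ we have $w(y+z)\le s$. If also $\hat g\cdot z\le-1/2$, then $p(y+z)\ge c\,p(y)e^{|g|/2}$. Restricting the integral in (11) to these points gives
$$e^{-\varphi(y+u)}\ge c\,p(y)e^{|g|/2}\quad\text{for a.e. }u\in E,$$
with $c$ independent of $y$. On $E$ we also have $p(y+u)\le p(y)e^{|g|/4}$. So the density of $X-y$ is at most $ce^{-|g|/4}$ on $E$, which forces $|g|$ to be bounded.

Thus $Z$ is compact. If $\dim V\ge1$, the analytic function $w|_V$ is not identically zero, and the rest of (a) follows.

*Part (c).* Put $\bar u=\mathbb E\sqrt{w(X)}$ and $\xi=\sqrt{w(X)}/\bar u$. The variable $\sqrt{w(X)}$ is a uniformly Lipschitz function of a standard Gaussian vector. Also $w(X)\ge Q(X)\ge c\chi^2_k$, where $k\to\infty$. Hence $\bar u\to\infty$, and Gaussian concentration gives
$$\xi\to1\text{ in }L^2,\qquad\Pr\{\xi<1/2\}\le e^{-c\bar u^2}.$$
By Cauchy–Schwarz,
$$\mathbb E\xi^{-4\gamma}\le2^{4\gamma}+\bar u^{4\gamma}\big(\mathbb EQ(X)^{-4\gamma}\big)^{1/2}e^{-c\bar u^2/2}=O(1).$$

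Write $t=n(\xi^2/\tau)$ with $\tau=\lambda/\bar u^2$, and pass to a subsequence with $\tau\to\tau_\infty\in[0,\infty]$. Since $\mathbb Et\le1$, the limit is finite. By (1), $t$ is then bounded in $L^2$. If $\tau_\infty=0$, then $\mathbb Et\to0$, contradicting (2). So $t\to a'=n(1/\tau_\infty)$ in $L^1$.

The bounds $f'(1)(t-1)\le f(t)\le|f'(t)|=\xi^2/\tau$ make $f(t)$ uniformly integrable. Hence $P=f(a')$ and $m\to1-f^{-1}(P)$. ∎

*Example 2.* The classical output $\mathcal N(0,(1-\Delta)I)$ has divergence tending to $f(0)$, so $(N\Delta,P)\in\mathcal S$ for large $N$. Step 1 of Appendix E then applies. With the perfect-realism distortion of [7, Corollary 3], every limit point $\theta$ of the water level satisfies
$$\Delta=a\big(2+\theta-\sqrt{4+\theta^2}\big)+(1-a)\min(\theta,1).$$
The right side increases strictly with $\theta$ and equals $\Delta_c$ at $\theta=1$. If $\Delta>\Delta_c$, then $\theta>1$ and Theorem 5(c) applies.

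Let $\Delta<\Delta_c$. By uniqueness, $w$ is radial. It cannot vanish on a sphere of radius $r>0$, since $w\le s(|y|-r)^2$ would make $tp$ non-integrable. So $q^\perp$ is carried by the origin. If its mass did not tend to zero, Step 1 would make $Y_1=0$ the classical minimizer at a water level $\theta<1$, which is false. ∎
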